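# Calculating the Sample Complexity of a Constrained Markov Chain Is NP-Hard within a Nearly Linear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Talyansky asked how much training data an individual Markov chain (MC) requires, and how this amount can be calculated efficiently. We study these questions for stationary edge probabilities, when the learner knows a *constraint*: a graph of $n$ permitted transitions and lower bounds on their probabilities. The learner may report that its data are insufficient, but on every MC that satisfies the constraint it must rarely give a wrong answer.

We develop three results. The first is that, for every $\gamma>0$, approximating the sample complexity of a given MC within $n^{1-\gamma}$ is NP-hard. This holds at constant error and confidence, for one training sequence, with every transition probability known to be at least a fixed fraction of the uniform one. For survey data it holds when only the graph is known.

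The second is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time learner needs, on some of these MCs, $n^{1-\gamma}$ times more data than one fixed learner with unrestricted running time.

The third shows that the exponent of this gap is optimal. For every constraint and every ergodic MC that satisfies it, a polynomial-time learner reaches error $\epsilon$ with at most $n$ times the data that are necessary for error $\epsilon/4$, up to a logarithmic factor.

## Abbreviations and Notations

- $M=(V,\iota,Q)$ — a MC with states $V$, initial distribution $\iota$ and transition matrix $Q$
- $\sigma[u]$, $\sigma(e)$ — stationary state and edge probabilities
- $C=(V,E,p)$ — a constraint, of size $n=|E|$
- $d(u)$ — the number of permitted edges that leave $u$
- $l$ — the number of training examples
- $\bot$ — the answer "not enough data"
- $SC(C,M,\epsilon,\delta)$ — the sample complexity of $M$ under $C$
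- $F$ — a 3-CNF formula on $m$ variables
- $\tilde O(\cdot)$ — a bound up to polylogarithmic factors

## 1 Introduction

What is new in this work:

- We show that the sample complexity of an individual constrained MC is NP-hard to approximate within a nearly linear factor. The MC is fully observed, is given explicitly, and has no actions.
- Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine the worst-case factor in training data that polynomial running time costs, up to its exponent and a constant factor in the error.

The designer of a Markov model has to decide whether the available data suffice. Talyansky [17] proposed to base this decision on the sample complexity of the *concept* MC, the one that produced the data. He obtained lower bounds by perturbing two edges of the concept, and then expressed them through the learned MC. This led to an optimization problem that need not be convex, so he weakened the bounds to make them computable. It remained open how close an efficient calculation can come to the true sample complexity.

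Designers usually know something about the concept. They may know which transitions are possible [1], and also that no possible transition is very unlikely [9]. Such knowledge can make it unnecessary to visit most of the states. We show that making full use of it is intractable.

**Example: Brand Loyalty** In the running example of [17], students report their present brand of shoes and the brand they will buy next. The quantity of interest is the long-run market share. These data form a *survey*, a collection of independent transitions. We treat both surveys and single training sequences.

**Example** Suppose that the graph is known, and that each edge out of a state $u$ is known to have probability at least $0.99/d(u)$. We construct MCs of this kind for which a sequence of $n^{0.01}$ steps suffices to estimate all stationary edge probabilities and to certify the estimate. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time learner with the same guarantee needs more than $n^{0.99}$ steps on some of them. The loss is multiplicative: the same holds with $n^{10.01}$ and $n^{10.99}$.

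In this example the estimate is just the vector of empirical edge frequencies. The intractable task is to know that it can be trusted.

Our hardness results are worst-case statements, and they use the prior knowledge. We claim no hardness for the class of all MCs, for which the bounds of [17] are stated, nor for a single sequence when only the graph is known.

Section 2 reviews related work, Section 3 defines the problems, and Section 4 collects our tools. Section 5 constructs MCs whose sample complexity encodes the satisfiability of a formula. Section 6 derives the hardness results, and Section 7 gives the matching efficient learner. Appendix A proves a combinatorial lemma stated in Section 4.

## 2 Related Work

### 2.1 Training Markov Chains

Abe and Warmuth [1] introduced constraints for probabilistic automata. Their hardness results concern maximum likelihood with hidden states. For observed MCs, Wolfer and Kontorovich [19] and Chan, Ding and Li [7] bound the sequence length needed to learn the transition matrix. Hsu et al. [12] give confidence intervals for stationary probabilities that are computed from the training sequence alone. These guarantees require enough data to visit every state.

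Lower bounds on transition probabilities are a common assumption in statistical model checking [9]. The MCs of Section 5.2 are biased random walks in the sense of Azar et al. [3], on a directed graph.

### 2.2 Hardness of Instance-Dependent Bounds

Instance-dependent bounds for testing MCs and policies are given by relative entropy programs, which can be non-convex [2, 15]. The closest earlier hardness result is due to Boone and Maillard [6]. They show that the regret lower bound for discrete classes of Markov decision processes is hard to compute. Our result concerns a passively observed MC, gives a nearly linear inapproximability factor, and limits the learners themselves.

Bhatnagar, Bogdanov and Mossel [4] prove hardness of diagnosing convergence for succinctly described MCs with exponentially many states. Blanc et al. [5] derive tradeoffs between time and data in PAC-learning from NP-hardness. As in their work, our training data reveal a formula to the learner.

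### 2.3 Monotone Circuits

Our reduction passes through a form of Minimum Monotone Satisfying Assignment; see Dinur and Safra [10] and Chlamtáč, Makarychev and Vakilian [8]. We need a nearly linear gap, many disjoint solutions, and a quantitative bound when AND gates are replaced by averages. We use this only as a tool, and prove it in Appendix A.

The proof uses the Parvaresh–Vardy expander of Guruswami, Umans and Vadhan [11]. Dispersers and perfect hashing were used earlier to create gaps in monotone problems by Umans [18] and Marx [13], respectively.

## 3 Problem Statement

For an ergodic MC and an edge $e=(u,v)$, let $\sigma(e)=\sigma[u]Q(e)$. As in [17], the distance between two MCs is
$$\mathrm{dist}_\sigma(M,M')=\max_e|\sigma(e)-\sigma'(e)| .$$

**Definition 3.0.1** A *constraint* $C=(V,E,p)$ is a directed graph with rational *floors* $p:E\to[0,1]$. Its size is $n=|E|$. A MC on $V$ *satisfies* $C$ if it is ergodic, $Q(e)\ge p(e)$ for $e\in E$, and $Q(e)=0$ for $e\notin E$.

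The training data consist of $l$ *examples* $(u_1,v_1),\dots,(u_l,v_l)$. Given $u_i$ and the past, $v_i$ has distribution $Q(u_i,\cdot)$.

- In the *sequence model*, $u_1$ has distribution $\iota$, and $u_{i+1}=v_i$.
- In the *survey model*, each $u_i$ is drawn from $\iota$ independently of the past.

A *learning function* is a possibly randomized function that receives $C$ and the data. It either *answers* with a vector $\hat\sigma\in\mathbb R^E$ or returns $\bot$. Throughout, $0<\delta\le1/4$.

**Definition 3.0.2** A learning function is *$(\epsilon,\delta)$-sound* for $C$ if, for every $M$ that satisfies $C$ and every $l$,
$$P\Big(\text{it answers and }\max_e|\hat\sigma(e)-\sigma(e)|>\epsilon\Big)\le\delta .$$
It *learns $M$ from $l$ examples* if it answers under $M$ with probability at least $1-\delta$. In the sequence model we require this for every initial state.

The *sample complexity* $SC(C,M,\epsilon,\delta)$ is the least $l\ge1$ such that some $(\epsilon,\delta)$-sound function learns $M$ from $l$ examples.

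Soundness on the whole class prevents a function from simply guessing $M$. A sequential rule that errs with probability at most $\delta$ gives a sound function, which returns $\bot$ if the rule has not yet stopped. Our lower bounds therefore apply to such rules too.

**Problem 1** Approximate $SC(C,M,\epsilon,\delta)$ in polynomial time, given $M$ or given training data.

**Problem 2** Construct a sound polynomial-time function that learns every $M$ from a number of examples close to its sample complexity.

## 4 Mathematical and Information Theory Background

### 4.1 Distinguishing Markov Chains

Let $M$ and $M'$ satisfy $C$ and have the same initial distribution. Let $P$ and $P'$ be the laws of their training data.

**Lemma 4.1.1** Suppose that $\mathrm{dist}_\sigma(M,M')>2\epsilon$ and that $P,P'$ are within $\xi$ in total variation. Then every $(\epsilon,\delta)$-sound function answers under $M$ with probability at most $2\delta+\xi$.

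**Proof** Every answer is wrong for $M$ or wrong for $M'$. Under $P$, these events have probabilities at most $\delta$ and $\delta+\xi$. ∎

The squared Hellinger distance between the two rows of a state $u$ is
$$h(u)=\frac12\sum_v\Big(\sqrt{Q(u,v)}-\sqrt{Q'(u,v)}\Big)^2. \tag{4.1}$$

**Lemma 4.1.2** Let $0<b<1$, and let $A$ be an event determined by the data and by independent randomness. Then
$$P(A)\le P'(A)+\sqrt{2b}+P\Big(\sum_{i\le l}h(u_i)>b\Big).$$

**Proof** Cut the data at the first $i$ with $h(u_1)+\dots+h(u_i)>b$, keeping $u_i$ but not $v_i$. We show that the two laws of the cut data have affinity $\sum\sqrt{PP'}\ge1-b$.

We claim that when the remaining budget is $b'$, the continuation has affinity at least $1-b'$. This follows by backward induction. Given the past, the next state $u_i=u$ has the same law under both MCs. If $h(u)>b'$, the data end. Otherwise the affinity is at least
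$$(1-h(u))(1-b'+h(u))\ge1-b'.$$

The cut laws are therefore within $\sqrt{1-(1-b)^2}\le\sqrt{2b}$ in total variation. The cut data and the independent randomness determine the event $A\cap\{\sum_i h(u_i)\le b\}$, and the lemma follows. ∎

### 4.2 Return Times

Let $s_0$ be a state with mean return time $R$, and let $e_0=(s_0,s_0)$. By Kac's formula,
$$\sigma(e_0)=Q(e_0)/R. \tag{4.2}$$
An *excursion* is the part of a sequence between consecutive visits to $s_0$. On average it traverses an edge $e$ exactly $R\sigma(e)$ times.

**Lemma 4.2.1** Suppose that $s_0$ is reached from every state in at most $\tau\ge1$ expected steps. Let $\hat\sigma$ be the empirical edge frequencies of a sequence of $l$ steps. For every initial state,
$$P\big(\max_e|\hat\sigma(e)-\sigma(e)|>\epsilon\big)\le\frac{8\tau}{\epsilon\sqrt l}.$$

**Proof** Let $\mathbf 1_e$ be the unit vector of $e$. Let $g(u)$ be the expected sum of $\mathbf 1_e-\sigma$ over the edges traversed from $u$ until $s_0$ is reached, with $g(s_0)=0$. Then $\|g(u)\|_2\le\sqrt2\tau$, and
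$$g(u)=\sum_vQ(u,v)\big(\mathbf 1_{(u,v)}-\sigma+g(v)\big).$$
For $u\neq s_0$ this is the Markov property. For $u=s_0$ it follows from the excursion formula above.

Hence the vectors $\mathbf 1_{(u_i,v_i)}-\sigma+g(v_i)-g(u_i)$ are martingale differences of norm at most $3\sqrt2\tau$. The terms with $g$ telescope, so
$$l\,\mathbb E\|\hat\sigma-\sigma\|_2\le3\sqrt2\tau\sqrt l+2\sqrt2\tau\le8\tau\sqrt l.$$
Markov's inequality completes the proof. ∎

### 4.3 Games

Let $Y$ be the set of all clauses on three distinct variables out of $m$. A *formula* is a subset $F\subseteq Y$. Satisfiability is NP-complete even when $m$ is a power of two.

**Definition 4.3.1** A *game* is a rooted acyclic graph in which every node is reachable from the root. Its internal nodes are *choice nodes* and *chance nodes*. Its leaves are the elements of a set $X$, the clauses of $Y$, and two leaves called *win* and *lose*.

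Fix a formula $F$ and a set $S\subseteq X$. The *loss* is 1 on $X\setminus S$, on $F$ and at *lose*, and it is 0 at the other leaves. The loss of a choice node is the minimum over its children. The loss of a chance node is the average over its children. We denote the loss of the root by $\mathrm{loss}_F(S)$.

The next lemma is proved in Appendix A.

**Lemma 4.3.2** Fix a rational $\eta\in(0,1/20)$. For every sufficiently large power of two $m$, one can construct in time polynomial in $m$ a game with $N=|X|\ge m$ and the following properties.

(i) The game has at most $N^{1+\eta}$ edges, and every path has at most $\eta\log_2N$ edges. All out-degrees, and $|Y|$, are at most $N^\eta$.

(ii) If $F$ is satisfiable, then $X$ contains at least $N^{1-\eta}$ pairwise disjoint nonempty sets $S$ with $\mathrm{loss}_F(S)=0$.

(iii) If $S=\emptyset$, or if $F$ is unsatisfiable and $|S|<N^{1-\eta}$, then $\mathrm{loss}_F(S)\ge N^{-\eta}$.

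The game depends on $m$ but not on $F$.

## 5 Sample Complexity of Constrained Markov Chains

We embed the game in a part of the MC that is almost never entered. A sound learner must rule out that this part is a trap which carries nearly all the stationary probability. If $F$ is unsatisfiable, every such trap requires changes in many places, and a small sample detects one of them. If $F$ is satisfiable, some trap is very hard to detect.

All asymptotic notation refers to $m\to\infty$. It is uniform over formulas and over the MCs that satisfy the constraint.

### 5.1 From Games to Markov Chains

Take the game of Lemma 4.3.2, and replace each choice node by a binary tree of choice nodes. This preserves losses and at most doubles the number of edges. A path now has at most $D=O(\log^2N)$ nodes, of which at most $\eta\log_2N$ are chance nodes.

A *switch* is a subgraph with one entrance state and two exits. A traversal either *fires* or *passes*, according to its exit. We specify the switches separately for each model. In both models the graph has two states $s_0$ and $\rho$, together with the following parts.

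- Each chance node is a state, with an edge to each child.
- Each choice node is a switch that fires to its first child and passes to its second.
- Each leaf in $X\cup Y$ is a switch that fires to $\rho$ and passes to $s_0$.
- The state *win* has one edge, to $\rho$. The state *lose* has one edge, to $s_0$.
- The state $\rho$ leads to the root of the game.

An edge to a switch goes to its entrance. A *round* is a walk from $\rho$ until it next reaches $\rho$ or $s_0$. It *escapes* if it ends at $s_0$.

For an ergodic $Q$, let $S_Q\subseteq X$ consist of the leaves whose switches fire with probability greater than $1/2$. Let $F_Q\subseteq Y$ consist of the clauses whose switches fire with probability at most $1/2$. We call $Q$ *safe* if $S_Q=\emptyset$, or if $|S_Q|<N^{1-\eta}$ and $F_Q$ is unsatisfiable.

**Lemma 5.1.1** Suppose that $Q$ is safe and that every edge out of a chance node $u$ has probability at least $1/(2d(u))$. Then a round escapes with probability at least $N^{-2\eta}/2$.

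**Proof** Compute losses for $F_Q$ and $S_Q$. At a leaf, the escape probability is at least half of the loss. At a choice node it is at least the minimum over the children. At a chance node it is at least half of the average over the children. By induction and Lemma 4.3.2(iii), the escape probability at the root is at least
$$2^{-1-\eta\log_2N}\,\mathrm{loss}_{F_Q}(S_Q)\ge N^{-2\eta}/2. \qquad∎$$

Given $F$ and $S$, fix at each choice node a child of least loss. We call the exit to this child the *preferred* exit.

**Lemma 5.1.2** Let $\mathrm{loss}_F(S)=0$. Suppose that each choice switch takes its preferred exit with probability at least $1-\xi$, and that each switch in $S\cup(Y\setminus F)$ fires with probability at least $1-\xi$. Then a round escapes with probability at most $D\xi$.

**Proof** All children of a chance node of loss 0 have loss 0. So unless one of at most $D$ switches deviates, the round visits only nodes of loss 0 and ends at $\rho$. ∎

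### 5.2 One Training Sequence

**Theorem 5.2.1** Fix rationals $c\in[1/2,1)$, $a\ge0$, $\gamma\in(0,1/2)$, $\epsilon\in(0,1/10]$ and $\delta\in(0,1/4]$. For every sufficiently large power of two $m$, one can construct in polynomial time a constraint $C_m$ of size $n\ge m$, with floors $p(u,v)=c/d(u)$. For each formula $F$, one can also construct in polynomial time a MC $M_F$ that satisfies $C_m$. In the sequence model the following hold.

(i) The initial state $s_0$ of $M_F$ is reached from every state in at most $n^\gamma$ expected steps.

(ii) One $(\epsilon,\delta)$-sound function $LA^*$ learns every $M_F$ with unsatisfiable $F$ from any $l\ge n^{a+\gamma}$ examples.

(iii) If $F$ is satisfiable and $l\le n^{a+1-\gamma}$, then every $(\epsilon,\delta)$-sound function answers under $M_F$ with probability at most $2\delta+o(1)$.

**Proof** Choose $\eta$ in Lemma 4.3.2 so small that
$$7\eta\le\gamma,\qquad \frac{a+1-\eta}{1+2\eta}\ge a+1-\gamma .$$
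Put $\xi=N^{-a-2}$.

*The switches.* Let $H$ be odd. A switch has states $(i,j)$ with $0\le j\le i\le H$, and its entrance is $(0,0)$. For $i<H$, the state $(i,j)$ has edges to $(i+1,j)$ and $(i+1,j+1)$. The state $(H,j)$ has a single edge, which fires if $j>H/2$ and passes otherwise.

To *set the switch to fire*, give probability $1-c/2$ to every edge that increases $j$. To *set it to pass*, give these edges probability $c/2$. Both settings respect the floors. By Hoeffding's inequality, a switch deviates from its setting with probability at most $\exp(-H(1-c)^2/2)$. Choose $H=O(\log N)$ so that this is at most $\xi$.

*The constraint.* Give $\rho$ a single edge, to the root. Let $k$ be least with $2^k\ge N^{a+\eta}$. Add states $s_1,\dots,s_k,s_X,s_Y$ and the following parts.

- For $0\le i<k$, the state $s_i$ has edges to $s_0$ and $s_{i+1}$.
- The state $s_k$ has edges to $s_X$ and $s_Y$.
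- The state $s_X$ has an edge to the switch of every $x\in X$.
- For every $y\in Y$, the state $s_Y$ has an edge to a new switch, the *selector* of $y$. The selector fires to the switch of $y$ and passes to $s_0$.

The graph is strongly connected and contains the loop $e_0$. For large $m$ we have $N\le n\le N^{1+2\eta}$. From every state, the walk reaches $s_0$ or $\rho$ within $\Lambda=O(\log^3N)$ further steps. By Lemma 5.1.1, for every safe $Q$ that satisfies $C_m$, the expected time to reach $s_0$ from any state is at most
$$\Lambda(1+2N^{2\eta})\le N^{3\eta}. \tag{5.1}$$

*The concept.* In $M_F$, every state outside the switches chooses its edge uniformly. For $y\in F$, set the selector of $y$ to fire. For $y\notin F$, set the switch of $y$ to fire. Set all other switches to pass.

Here $S_Q=\emptyset$, so (5.1) holds and proves (i). An excursion visits $s_i$ with probability $2^{-i}$. From $s_k$ it reaches $\rho$ before $s_0$ with probability at most $\xi$. Hence
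$$R\le2+2^{-k}(\Lambda+\xi N^{3\eta})=2+o(1),$$
and by (4.2),
$$\sigma(e_0)\ge1/4-o(1). \tag{5.2}$$

*The function $LA^*$.* Let $r=\lceil N^{2\eta}\rceil$. Only complete traversals, from an entrance to an exit, are counted. Let $\hat F$ be the set of clauses whose switches were traversed at least $r$ times and passed in the first $r$ traversals. The function answers with the empirical edge frequencies if $l\ge N^{7\eta}$ and both of the following tests succeed.

(T1) The data contain at least $r$ traversals of switches entered from $s_X$, and the first $r$ of them pass.

(T2) The formula $\hat F$ is unsatisfiable.

Otherwise it returns $\bot$.

*Soundness.* Let $Q$ be any transition matrix that satisfies $C_m$.

Case 1, $Q$ is safe. By (5.1) and Lemma 4.2.1, a wrong answer has probability at most $8N^{-\eta/2}/\epsilon$.

Case 2, $|S_Q|\ge N^{1-\eta}$. Every edge out of $s_X$ has probability at least $1/(2N)$. So each visit to $s_X$ is followed by a firing traversal with probability at least $N^{-\eta}/4$. By the strong Markov property, (T1) succeeds with probability at most $\exp(-rN^{-\eta}/4)$.

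Case 3, $F_Q$ is satisfiable. Then (T2) requires a clause in $\hat F\setminus F_Q$. This has probability at most $|Y|2^{-r}$.

The cases cover every $Q$, and each bound is $o(1)$. Thus $LA^*$ is sound for large $m$.

*Proof of (ii).* Let $F$ be unsatisfiable. An excursion of $M_F$ visits $s_X$ with probability at least $N^{-a-2\eta}/8$. It traverses the switch of any given $y\in F$ with probability at least
$$2^{-k-2}/|Y|\ge N^{-a-2\eta}/8 .$$

Consider the time needed to collect $r$ traversals from $s_X$ and $r$ traversals of every $y\in F$. By (5.1) and Wald's identity, its expectation from any initial state is at most
$$N^{3\eta}+8N^{a+2\eta}\,r\,(|Y|+1)\,R=O(N^{a+5\eta}).$$
For $l\ge N^{a+7\eta}$, the data therefore contain these traversals with probability $1-o(1)$. They all pass, except with probability at most $r(|Y|+1)\xi=o(1)$. Then (T1) succeeds and $\hat F\supseteq F$, so $LA^*$ answers. Since $N^{a+7\eta}\le n^{a+\gamma}$, this proves (ii).

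*Proof of (iii).* Let $F$ be satisfiable, and let $S$ be one of the sets of Lemma 4.3.2(ii). Obtain $M_S$ from $M_F$ by setting the switches of $S$ to fire, and setting each choice switch to its preferred exit. Then $M_S$ satisfies $C_m$.

Since $S\ne\emptyset$, an excursion of $M_S$ reaches $\rho$ with probability at least $2^{-k}/(4N)$. By Lemma 5.1.2, it then makes at least $1/(D\xi)$ rounds on average. Its mean length is therefore at least $N^{1-\eta}/(8D)$, and the stationary probability of $e_0$ is $o(1)$. By (5.2), $\mathrm{dist}_\sigma(M_F,M_S)>2\epsilon$ for large $m$.

Started at $s_0$, the two MCs can be coupled to agree until the walk reaches $\rho$ or moves from $s_X$ into $S$. At most $l$ excursions begin within $l$ steps. Under $M_F$, the walk therefore reaches $\rho$ with probability at most $l\xi$, and it visits $s_X$ at most $l2^{-k}$ times on average.

There are at least $N^{1-\eta}$ disjoint sets $S$. For one of them, a move from $s_X$ into $S$ has probability at most $l2^{-k}N^{\eta-1}\le lN^{-a-1}$. For this $S$, the laws of the data are within $2lN^{-a-1}$ in total variation. This is $o(1)$, because $l\le n^{a+1-\gamma}\le N^{a+1-\eta}$. Lemma 4.1.1 completes the proof. ∎

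### 5.3 Surveys

In Theorem 5.2.1 the floors control the chance nodes, which the training sequence almost never visits. A survey can sample these nodes directly, so floors are no longer needed.

**Theorem 5.3.1** Fix $\gamma,\epsilon,\delta$ as in Theorem 5.2.1. For every sufficiently large power of two $m$, one can construct in polynomial time a constraint $C_m$ of size $n\ge m$ with all floors equal to zero. For each formula $F$, one can also construct in polynomial time a MC $M_F$ with uniform $\iota$ that satisfies $C_m$. In the survey model the following hold.

(i) One $(\epsilon,\delta)$-sound function $LA^*$ learns every $M_F$ with unsatisfiable $F$ from any $l\ge n^{1+\gamma}$ examples.

(ii) If $F$ is satisfiable and $l\le n^{2-\gamma}$, then every $(\epsilon,\delta)$-sound function answers under $M_F$ with probability at most $2\delta+o(1)$. This remains true for learners that choose the states $u_i$ adaptively.

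**Proof** Choose $\eta$ with $13\eta\le\gamma$.

*The switches.* A switch of *height* $j$ consists of an entrance and $j$ further states, called *coins*. The entrance has a *rare edge*, which fires, and an edge to the first coin. Each coin has an edge back to the entrance and an onward edge to the next coin. The onward edge of the last coin passes.

Let $\theta$ be the probability of the rare edge, and let $\lambda$ be the product of the onward probabilities. Each visit to the entrance ends the traversal with probability $\theta+(1-\theta)\lambda$. Therefore
$$P(\text{fire})\le\frac\theta\lambda,\qquad P(\text{pass})\le\frac\lambda\theta,\qquad \frac1{\theta+\lambda}\le\mathbb E(\text{duration})\le\frac{j+1}\lambda. \tag{5.3}$$

*The constraint.* Choose integers $k,K,J$ with
$$\tfrac12N^{1-2\eta}<2^k\le N^{1-2\eta},\qquad N^3\le2^K<2N^3,\qquad N^{3+3\eta}\le2^J<2N^{3+3\eta}.$$

- The switches of $X$ have height $k$, and the choice switches have height $K$.
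- The switch of a clause is a single state with two edges.
- The state $\rho$ leads to a *delay* switch of height $K$. Both of its exits go to the root.
- The state $s_0$ has the loop $e_0$ and an edge to a ladder of $J$ coins. Each of these coins has an edge to $s_0$ and an onward edge. The last onward edge goes to $\rho$.

Again the graph is strongly connected, and $N\le n\le N^{1+2\eta}$.

*The concept.* In the transition matrix $Q_F$, coins are fair and chance nodes are uniform. Rare edges have probability $\zeta=N^{-5}$, and $Q_F(e_0)=1-1/\lceil N^\eta\rceil$. The switch of a clause $y$ fires with probability $\zeta$ if $y\in F$, and with probability $1-\zeta$ otherwise.

Call $Q$ *$F$-regular* if each of its entries is within $N^{-\eta}/4$ of $Q_F$. For such a $Q$, the chance nodes meet the condition of Lemma 5.1.1, and $F\subseteq F_Q$. For large $m$, the product of the onward probabilities in any switch, or in the ladder, is within a factor 2 of its value under $Q_F$.

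Suppose that $Q$ is $F$-regular and safe. By (5.3), a round has mean duration $\tilde O(N^3)$. By Lemma 5.1.1 and Wald's identity, the mean time from $\rho$ to $s_0$ is $\tilde O(N^{3+2\eta})$. Hence
$$R\le1+2N^{-\eta}\Big(J+2N^{-3-3\eta}\,\tilde O(N^{3+2\eta})\Big)=1+o(1),$$
and so
$$\sigma(e_0)=1-o(1). \tag{5.4}$$
This applies to $Q_F$ for every $F$, because $S_{Q_F}=\emptyset$ by (5.3).

*Proof of (i).* Let $r=\lceil N^{3\eta}\rceil$. The function $LA^*$ returns $\bot$ unless it has at least $r$ examples from every state. From the first $r$ examples of each state it computes the empirical transition matrix $\hat Q$. Let $\hat F$ consist of the clauses that fired in fewer than half of their $r$ examples. The function answers $\mathbf 1_{e_0}$ if three tests succeed, and returns $\bot$ otherwise:

- $\hat F$ is unsatisfiable;
- each entry of $\hat Q$ is within $N^{-\eta}/8$ of $Q_{\hat F}$;
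- these examples contain no rare edge of a switch of $X$.

Let $Q$ satisfy $C_m$, and let $\theta_x$ be its rare-edge probability at $x\in X$. If $\sum_x\theta_x>1$, the last test succeeds with probability at most $e^{-r}$.

Suppose that $\sum_x\theta_x\le1$. By Hoeffding's inequality, $\hat Q$ differs from $Q$ by more than $N^{-\eta}/8$ in some entry with probability at most $2n\exp(-N^\eta/32)$. Outside this event, an answer implies that $Q$ is $\hat F$-regular, so $F_Q$ is unsatisfiable. By (5.3), each $x\in S_Q$ then has $\theta_x>2^{-k}/4$. Hence
$$|S_Q|\le4N^{1-2\eta}<N^{1-\eta}.$$
So $Q$ is safe, and the answer is correct by (5.4). This proves soundness.

Now let $F$ be unsatisfiable and $l\ge n^{1+\gamma}\ge2rn$. By the Chernoff bound, each state receives at least $r$ examples, except with probability $ne^{-r/4}$. The Hoeffding bound above shows that, with probability $1-o(1)$, we have $\hat F=F$ and the second test succeeds. The third test fails with probability at most $rN\zeta=o(1)$. This proves (i).

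*Proof of (ii).* For each set $S$ of Lemma 4.3.2(ii), obtain $M_S$ from $M_F$ by raising the probabilities of some rare edges. For $x\in S$, use
$$\theta=N^{5\eta}2^{-k}\le2N^{7\eta-1}.$$
For a choice switch whose preferred exit is the firing exit, use $\theta=N^{-2}$.

By (5.3), Lemma 5.1.2 applies with $\xi=N^{-5\eta}$. The delay switch makes the mean duration of a round at least $N^3/2$. By Wald's identity, the mean return time of $M_S$ is at least
$$\frac{N^{-\eta}}2\cdot\frac{N^{-3-3\eta}}2\cdot\frac{N^3}2\cdot\frac{N^{5\eta}}D=\frac{N^\eta}{8D}.$$
By (4.2) and (5.4), $\mathrm{dist}_\sigma(M_F,M_S)=1-o(1)$.

Fix a learner, possibly adaptive. The sets $S$ are disjoint. So for some $S$, the learner takes under $M_F$ at most $lN^{\eta-1}$ examples on average at the entrances of the switches of $S$. Couple its runs under $M_F$ and $M_S$ until they first differ. An example at a modified entrance causes a difference with probability at most the new value of $\theta$. The runs therefore differ with probability at most
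$$2lN^{8\eta-2}+lN^{-2}.$$
This is $o(1)$, since $l\le n^{2-\gamma}\le N^{2-9\eta}$. The argument of Lemma 4.1.1 completes the proof. ∎

## 6 Efficient vs. Unrestricted Learning

The theorems of Section 5 use no complexity assumption. We now derive their computational consequences. For the constraints of Theorem 5.2.1, put
$$l_0=\lceil n^{a+\gamma}\rceil,\qquad l_1=\lfloor n^{a+1-\gamma}\rfloor .$$
For those of Theorem 5.3.1, use the same expressions with $a=1$. Polynomial time means polynomial in the length of the input, including the training data.

**Theorem 6.0.1** Fix $\epsilon\in(0,1/10]$ and $\delta\in(0,1/4]$. Consider either the sequence model with floors $c/d(u)$, for a fixed rational $c\in[1/2,1)$, or the survey model with zero floors.

(i) For every $\gamma'>0$, it is NP-hard to approximate $SC(C,M,\epsilon,\delta)$ within a factor $n^{1-\gamma'}$, given $C$ and $M$.

(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $LA$ be a randomized polynomial-time function that is $(\epsilon,\delta)$-sound for every $C_m$. For infinitely many $m$ there is a formula $F$ such that $LA^*$ learns $M_F$ from $l_0$ examples, while $LA$ does not learn $M_F$ from any $l\le l_1$ examples.

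(iii) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let a number $B$ be computed in randomized polynomial time from $C_m$ and a fixed polynomial number of examples. Suppose that $B\le SC(C_m,M,\epsilon,\delta)$ with probability at least $1-\delta$, for every $M$ that satisfies $C_m$. For infinitely many $m$ there is an $M_F$ with sample complexity greater than $l_1$, under which $B\le l_0$ with probability greater than $1/2$.

**Proof** For large $m$ we have $2\delta+o(1)\le0.6<1-\delta$. By Section 5, the sample complexity of $M_F$ is therefore at most $l_0$ if $F$ is unsatisfiable, and greater than $l_1$ if $F$ is satisfiable. Taking $2\gamma<\gamma'$ proves (i).

Suppose that (ii) fails. Then for all large $m$ and every unsatisfiable $F$, there is an $l\le l_1$ at which $LA$ answers under $M_F$ with probability at least $3/4$. For satisfiable $F$, this probability is at most $0.6$ at every $l\le l_1$.

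Given $F$, we can construct $M_F$ and simulate its training data with negligible error. Repeated simulation estimates all $l_1$ probabilities within $0.05$, with high probability and in polynomial time. This puts satisfiability in BPP, a contradiction.

Suppose that (iii) fails. For all large $m$, the event $B>l_0$ then has probability at least $1/2$ if $F$ is satisfiable, and at most $1/4$ if it is not. Simulation again puts satisfiability in BPP. ∎

Part (iii) applies to every efficient lower bound computed from training data, whatever perturbations it uses. In the sequence model the exponent $a$ is arbitrary. So under the same assumption, part (ii) also excludes polynomial-time learners that always use at most $n^{1-\gamma'}\cdot SC+\mathrm{poly}(n)$ examples.

## 7 Efficient Calculation

We now show that a nearly linear loss can always be achieved. As in [17], we place a confidence region around the learned MC. We optimize over this region by the standard linear program in stationary edge probabilities (see [14]). What needs proof is the comparison with every sound function, without any assumption on mixing.

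### 7.1 Derivation

Let $\beta=\lceil\log_2(4nl/\delta)\rceil$. Let $N_u$ be the number of examples that leave $u$, and let $\hat Q$ be the empirical transition matrix.

For an edge $e$ out of a state $u$ with $N_u\ge1$, choose an interval $[a_e,b_e]\subseteq[0,1]$ with rational endpoints. It must contain every $x\in[0,1]$ with
$$\Big|\sqrt x-\sqrt{\hat Q(e)}\Big|\le\sqrt{\beta/N_u}, \tag{7.1}$$
and all its points must satisfy (7.1) with the right side doubled. If $N_u=0$, use $[0,1]$.

For $z\in\mathbb R^E$, write $z[u]=\sum_vz(u,v)$. Let $Z$ be the polytope of all $z\ge0$ that satisfy, for every state $u$ and every edge $e$ out of $u$,
$$\sum_{e'}z(e')=1,\qquad \sum_vz(v,u)=z[u],\qquad \max\{a_e,p(e)\}\,z[u]\le z(e)\le b_e\,z[u].$$

The function $LA_Z$ answers with a point of $Z$ if $Z$ is nonempty and every coordinate varies over $Z$ by at most $\epsilon$. Otherwise it returns $\bot$. This takes $O(n)$ linear programs of polynomial size.

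**Theorem 7.1.1** Let $C$ be any constraint, and let $\epsilon>0$ and $\delta\in(0,1/4]$ be rational. In both models, $LA_Z$ is $(\epsilon,\delta)$-sound for $C$. It learns every $M$ that satisfies $C$ from $l$ examples whenever
$$l\ge20000\,n\,\beta\cdot SC(C,M,\epsilon/4,\delta). \tag{7.2}$$

**Proof** *Soundness.* The relative entropy between Bernoulli variables with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. Fix an edge $e$ out of $u$, and let $x$ be its frequency among the first $j$ departures from $u$. By the Chernoff bound,
$$P\Big(\big|\sqrt x-\sqrt{Q(e)}\big|>\sqrt{\beta/j}\Big)\le2\exp(-\beta).$$

Let $G_1$ be the event that $Q(e)$ satisfies (7.1) for every edge out of a state with $N_u\ge1$. A union bound over $e$ and $j\le l$ gives $P(G_1)\ge1-\delta/2$. On $G_1$ we have $\sigma\in Z$, so every answer is correct.

*A refusal yields an alternative MC.* Call $M'$ an *alternative* if it satisfies $C$ and $\mathrm{dist}_\sigma(M,M')>\epsilon/2$. Each alternative has a Hellinger vector $h$, given by (4.1).

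Suppose that $G_1$ holds and $LA_Z$ returns $\bot$. Then some $z\in Z$ differs from $\sigma$ by more than $\epsilon/2$ in some coordinate. For small $s>0$, so does $z'=(1-s)z+s\sigma\in Z$.

Define $Q'(u,v)=z'(u,v)/z'[u]$. Its support contains that of $Q$, so it is ergodic. It respects the floors, and its stationary edge probabilities are $z'$. Hence it is an alternative.

Since $Q'(e)\in[a_e,b_e]$, the square roots of $Q'(e)$ and $Q(e)$ differ by at most $3\sqrt{\beta/N_u}$ whenever $N_u\ge1$. For this alternative,
$$\sum_{i\le l}h(u_i)=\sum_uN_uh(u)\le\frac92\beta\sum_ud(u)=\frac92\beta n. \tag{7.3}$$

*No alternative is likely to satisfy (7.3).* Let $l^*=SC(C,M,\epsilon/4,\delta)$, and take a sound function that attains it. Divide the data into $J=\lfloor l/l^*\rfloor\ge20000\beta n$ blocks of length $l^*$.

Fix an alternative $M'$, and condition on the data before a block. Run the chosen function on this block. Let $A$ be the event that it answers within $\epsilon/4$ of $\sigma$. Under $M$, the probability of $A$ is at least $1-2\delta\ge1/2$. Under $M'$, with the same initial conditions, $A$ is an error and has probability at most $1/4$.

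Apply Lemma 4.1.2 with $b=1/128$. With conditional probability at least $1/8$ under $M$, the sum of $h(u_i)$ over the block exceeds $1/128$.

Round each entry of $h$ down to a multiple of $1/(256l^*)$, and call the result $\bar h$. With conditional probability at least $1/8$, the sum of $\bar h(u_i)$ over the block is at least $1/256$. The number of blocks with this property dominates a binomial variable with parameters $J$ and $1/8$. By the Chernoff bound it is at least $J/16$, except with probability $\exp(-J/64)$.

There are at most $(256l^*+1)^{|V|}\le l^n\le\exp(\beta n)$ different vectors $\bar h$. Take a union bound over those that arise from alternatives. Except with probability $\exp(\beta n-J/64)\le\delta/2$, all alternatives simultaneously satisfy
$$\sum_{i\le l}h(u_i)\ge\frac J{4096}>\frac92\beta n .$$
On this event and $G_1$, a refusal would contradict (7.3). Hence $LA_Z$ answers with probability at least $1-\delta$. ∎

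A refusal is therefore a lower bound on the sample complexity, computed from the training data and the constraint alone.

**Corollary 7.1.2** Let $B=l/(20000n\beta)$ if $LA_Z$ returns $\bot$, and let $B=0$ otherwise. For every $M$ that satisfies $C$, we have $B\le SC(C,M,\epsilon/4,\delta)$ with probability at least $1-\delta$.

**Proof** If (7.2) fails, the inequality always holds. If (7.2) holds, then $B=0$ with probability at least $1-\delta$. ∎

### 7.2 Example

Consider the MCs of Theorem 5.2.1 with unsatisfiable $F$. Their construction does not depend on $\epsilon$, so part (ii) of that theorem also holds with error $\epsilon/4$. For large $m$, the number of examples needed by a sound function to learn all of them is bounded as follows.

| Learning function | Number of examples |
|---|---|
| $LA^*$, with unrestricted time | at most $\lceil n^{a+\gamma}\rceil$ |
| any polynomial-time function, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | more than $n^{a+1-\gamma}$, for infinitely many $m$ |
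| $LA_Z$, in polynomial time | $O(n^{a+1+\gamma}\log n)$ |

The same table, with $a=1$, holds for the surveys of Theorem 5.3.1.

## Appendix A: Construction of the Games

Here we prove Lemma 4.3.2. It is convenient to let a *prover* move at choice nodes and a *verifier* move uniformly at random at chance nodes.

### A.1 An Additive Code

Fix an integer $t\ge2$, and let $m\ge8$ be a power of two. Put $\Delta=m^t$, and let $q$ be the least power of two with $q\ge4mt\Delta$. Let $\Pi(T)$ be an irreducible polynomial of degree $m$ over $\mathbb F_q$. Over fields of characteristic 2, such a polynomial can be found deterministically in time polynomial in $m$ and $\log q$ [16].

For $w\in\mathbb F_2^m$ and $\alpha\in\mathbb F_q$, define
$$f_w(T)=\sum_{i=1}^mw_iT^{i-1},\qquad f_{w,j}=f_w^{\Delta^j}\bmod\Pi,\qquad g_\alpha(w)=\big(f_{w,0}(\alpha),\dots,f_{w,t-1}(\alpha)\big).$$
Since $\Delta$ is a power of two, each map $g_\alpha$ is additive. The next lemma and its proof are those of Guruswami, Umans and Vadhan [11], with agreement $q/2$ in place of $q$.

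**Lemma A.1.1** Let $U\subseteq\mathbb F_q\times\mathbb F_q^t$ have fewer than $L=q\Delta^t/4$ elements. Then fewer than $\Delta^t$ vectors $w$ satisfy $(\alpha,g_\alpha(w))\in U$ for at least $q/2$ values of $\alpha$.

**Proof** There are $L$ monomials of degree less than $q/4$ in $T$ and less than $\Delta$ in each of $Z_0,\dots,Z_{t-1}$. So some nonzero linear combination $\Phi$ of them vanishes on $U$. Since $\Pi$ has no root in $\mathbb F_q$, we may divide $\Phi$ by $\Pi$ as long as possible. Thus we may assume $\Phi\not\equiv0\pmod\Pi$.

Let $w$ be as in the statement. The polynomial $\Phi(T,f_{w,0},\dots,f_{w,t-1})$ has degree less than $q/4+t\Delta m\le q/2$. It has at least $q/2$ roots, so it is zero.

Hence, in the field $\mathbb F_q[T]/(\Pi)$, the element $f_w$ is a root of
$$\Phi\big(T,Z,Z^\Delta,\dots,Z^{\Delta^{t-1}}\big).$$
Distinct monomials in $Z_0,\dots,Z_{t-1}$ give distinct powers of $Z$. So this is a nonzero polynomial in $Z$ of degree less than $\Delta^t$. Distinct vectors $w$ give distinct roots. ∎

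### A.2 The Basic Game

Let $I$ range over the $2m-1$ dyadic intervals of $[m]=\{1,\dots,m\}$. If $|I|>1$, let $I'$ and $I''$ be its halves. The role of $X$ is played by
$$X_0=\{(I,\alpha,z):\alpha\in\mathbb F_q,\ z\in\mathbb F_q^t\}.$$

Let $\mathbb K$ be the field with $2m^2\Delta^{4t}$ elements. For a clause $y$, let $\lambda_y(w)\in\mathbb F_2^3$ be the restriction of $w$ to the variables of $y$. A *probe* is one of the additive maps $g_\alpha$ or $\lambda_y$.

First the prover chooses an offset $b\in\mathbb F_q^t$. Then the verifier chooses $\omega\in\mathbb K$. All later internal nodes remember $b$ and $\omega$. We call $f_w(\omega)$ the *fingerprint* of $w$. The rest of the game uses nodes $A(I,\phi)$ and $B(I,\phi,\lambda,z)$, where $\phi\in\mathbb K$, $\lambda$ is a probe, and $z$ lies in the codomain of $\lambda$.

**Opening.** The prover chooses $\phi$. With probability $1/2$ the verifier moves to $A([m],\phi)$. Otherwise the verifier chooses $y\in Y$. The prover then moves either to the leaf $y$, or to $B([m],\phi,\lambda_y,z)$ for some $z$ that satisfies $y$.

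**At $A(I,\phi)$.** The verifier chooses $\alpha$, and the prover chooses $z\in\mathbb F_q^t$. The verifier then moves either to the leaf $(I,\alpha,z+b)$ or to $B(I,\phi,g_\alpha,z)$.

**At $B(I,\phi,\lambda,z)$ with $|I|=1$.** The only child is *win* if some $w$ supported on $I$ has fingerprint $\phi$ and $\lambda(w)=z$. Otherwise it is *lose*. We count this node as a chance node.

**At $B(I,\phi,\lambda,z)$ with $|I|>1$.** The prover chooses decompositions $\phi=\phi'+\phi''$ and $z=z'+z''$. The verifier moves to one of
$$A(I',\phi'),\quad A(I'',\phi''),\quad B(I',\phi',\lambda,z'),\quad B(I'',\phi'',\lambda,z'').$$

Keep only the nodes reachable from the root. These include all of $X_0\cup Y$. A node is described by a constant number of values from sets of polynomial size. So the game has at most $m^\kappa$ edges, where $\kappa$ depends only on $t$. A path has at most $6+5(\log_2m+1)\le10\log_2m$ edges.

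**Lemma A.2.1** If $F$ is satisfiable, then $X_0$ contains $q^t$ pairwise disjoint nonempty sets of loss 0.

**Proof** Let $w$ satisfy $F$. Let $w_I$ agree with $w$ on $I$ and vanish elsewhere. For $b\in\mathbb F_q^t$, put
$$S_b=\{(I,\alpha,g_\alpha(w_I)+b):\ I\text{ dyadic},\ \alpha\in\mathbb F_q\}.$$
These sets are pairwise disjoint.

Given $S_b$, the prover chooses the offset $b$ and always reports the true fingerprints and probe values of the vectors $w_I$. Additivity makes all the decompositions valid. If the verifier chooses a clause that $w$ violates, then this clause is not in $F$, and the prover moves to its leaf. Every play ends at a leaf of loss 0. ∎

**Lemma A.2.2** If $S=\emptyset$, or if $F$ is unsatisfiable and $|S|<L$, then $\mathrm{loss}_F(S)\ge m^{-8}$.

**Proof** Fix the offset $b$. Let $W_I$ be the set of vectors $w$ supported on $I$ such that $(I,\alpha,g_\alpha(w)+b)\in S$ for at least $q/2$ values of $\alpha$. By Lemma A.1.1, $|W_I|<\Delta^t$.

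Define the set of *candidates* $E_I$ as follows. If $|I|=1$, it consists of the two vectors supported on $I$. Otherwise $E_I=W_{I'}+W_{I''}$. In both cases $|E_I|\le\Delta^{2t}$.

Two distinct vectors have the same fingerprint for fewer than $m$ values of $\omega$. So at most $m^2\Delta^{4t}=|\mathbb K|/2$ values of $\omega$ cause a collision inside some $E_I$. Fix any other $\omega$.

Call $A(I,\phi)$ *true* if some $w\in E_I\cap W_I$ has fingerprint $\phi$. Call $B(I,\phi,\lambda,z)$ *true* if some $w\in E_I$ has fingerprint $\phi$ and $\lambda(w)=z$. Such a $w$ is a *witness*, and the other nodes of these two kinds are *false*. We show by induction that for $|I|=2^j$,
$$\text{a false }B\text{ has loss at least }16^{-j},\qquad\text{a false }A\text{ has loss at least }16^{-j}/4. \tag{A.1}$$

Case 1, a false $B$. If $j=0$, its child is *lose*. Let $j>0$, and suppose that for some decomposition all four successors are true.

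The two nodes for $I'$ have witnesses in $E_{I'}$ with the same fingerprint. So they have a common witness $w'\in W_{I'}$. Likewise the two nodes for $I''$ have a common witness $w''\in W_{I''}$. Then $w'+w''\in E_I$ is a witness for the original node, a contradiction.

Hence every decomposition has a false successor. The loss is at least $\frac14\cdot16^{-(j-1)}/4=16^{-j}$.

Case 2, a false $A$. If no candidate has fingerprint $\phi$, then every node $B(I,\phi,g_\alpha,z)$ is false, and the loss is at least $16^{-j}/2$.

Otherwise exactly one candidate $w$ has fingerprint $\phi$, and $w\notin W_I$. For at least half of the values $\alpha$, the leaf $(I,\alpha,g_\alpha(w)+b)$ is outside $S$. For such an $\alpha$, the reply $z=g_\alpha(w)$ gives a leaf of loss 1, and any other reply gives a false $B$. The loss is again at least $16^{-j}/4$. This proves (A.1).

It remains to examine the opening, where $16^{-j}=m^{-4}$. If $A([m],\phi)$ is false, the loss is at least $m^{-4}/8$. This is always the case when $S=\emptyset$.

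If $A([m],\phi)$ is true, its witness violates some clause $y\in F$. The leaf $y$ has loss 1. The witness is the only candidate with fingerprint $\phi$, so every $z$ that satisfies $y$ gives a false $B$. The loss is then at least $m^{-4}/(2|Y|)$.

At least half of the values of $\omega$ are covered by this argument, and $4\le|Y|\le2m^3$. For every $b$ the loss is therefore at least $m^{-4}/(4|Y|)\ge m^{-8}$. ∎

### A.3 Composition

Let $\Gamma_1$ be the basic game. Obtain $\Gamma_{i+1}$ from the basic game by replacing each leaf in $X_0$ with the root of a separate copy of $\Gamma_i$. All copies share the leaves in $Y$, and also *win* and *lose*. The remaining leaves of $\Gamma_i$ are indexed by $X_0^i$.

If $F$ is satisfiable, then by Lemma A.2.1 the $q^{ti}$ sets $S_{b_1}\times\dots\times S_{b_i}$ are nonempty, are pairwise disjoint, and have loss 0 in $\Gamma_i$.

If $F$ is unsatisfiable, then every set of fewer than $L^i$ leaves has loss at least $m^{-8i}$ in $\Gamma_i$. For $i=1$ this is Lemma A.2.2. For the induction step, let $|S|<L^{i+1}$. Fewer than $L$ copies of $\Gamma_i$ contain $L^i$ or more elements of $S$, and the root of every other copy has loss at least $m^{-8i}$.

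The loss is monotone and positively homogeneous in the values at the leaves. Applying Lemma A.2.2 to the set of exceptional copies therefore gives loss at least $m^{-8}\cdot m^{-8i}$. The same induction applies to $S=\emptyset$, for every $F$.

**Proof of Lemma 4.3.2** Let $N_0=|X_0|=(2m-1)q^{t+1}$. For fixed $t$,
$$N_0=m^{(t+1)^2+1+o(1)},\qquad q^t=m^{t^2+t+o(1)},\qquad L=m^{t^2+t+1+o(1)}.$$
Choose $t$ so that $t^2+t>(1-\eta)\big((t+1)^2+1\big)$ and $\eta t^2\ge10$. For large $m$,
$$\min\{q^t,L\}\ge N_0^{1-\eta},\qquad m^{10}\le N_0^\eta.$$

Choose an integer $\nu\ge1$ with $10\nu\ge\kappa$, and take the game $\Gamma_\nu$. Then $N=N_0^\nu$ is polynomial in $m$, and $m^{10\nu}\le N^\eta$.

The game has at most $m^\kappa(1+N_0+\dots+N_0^{\nu-1})\le N^{1+\eta}$ edges. Its paths have at most $10\nu\log_2m\le\eta\log_2N$ edges. Its out-degrees and $|Y|$ are at most $m^{10\nu}\le N^\eta$. This proves (i).

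Part (ii) follows from $q^{t\nu}\ge N^{1-\eta}$. Part (iii) follows from $L^\nu\ge N^{1-\eta}$ and $m^{-8\nu}\ge N^{-\eta}$. ∎
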